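# A Square-Root Law for the Control Traffic of Online Caching in Dense Small-Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When small cells cannot learn, a macro-cell base station must learn for them and tell them what to cache. We determine how many broadcast control bits this takes, excluding the files themselves. There are $K$ cells, $n$ policies per cell and $T$ slots. Rewards are arbitrary, fixed in advance and fully observed by the macro cell, and all stations share a random seed. Let $S_0=T\ln n/r$. To give each cell expected regret $r$ with $S$ expected cache refreshes, the optimal expected total number of bits is

$$K\ln^2 n+\sqrt K\,S_0+KS_0^2/S,$$

up to factors polylogarithmic in $T$. This holds for $r$ between constant multiples of $\sqrt{T\ln n}$ and $T$, and for $S$ above a constant multiple of $S_0\ln^2T$. For fixed $n$, one cell needs about $\sqrt T$ bits to reach the optimal order of regret. Yet $T$ unrelated cells that refresh freely need only polylogarithmically many bits each. For a fixed library size and unrestricted refreshes, the $\sqrt K$ law also holds when only cache hits are observed.

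**Index Terms**—Cellular Content Caching, Online Learning, Communication Complexity.

## I. INTRODUCTION

Caching at Small-Cell Base Stations (SBSs) relieves the core network only if the right files are cached, and these have to be learned from the requests. In a dense deployment, it is attractive to keep the SBSs simple and let one Macro-Cell Base Station (MBS) learn for all of them. Its decisions must then travel over a shared wireless backhaul. How fast must this traffic grow with the number of cells?

Hu et al. [1] studied this architecture under i.i.d. requests. They proved logarithmic regret when the MBS serves one SBS per slot, and they remarked that separating learning from caching may bring a multiplexing gain. The gain they described comes from files that are popular in several cells. We ask whether there is a gain even when the cells have nothing in common and the requests are arbitrary, as in [2], [3].

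The existing works suggest that there is none. Lazy learners [4]–[6] reach regret $r$ with about $S_0=T\ln n/r$ changes of policy, and this number is optimal. Announcing their changes takes about $KS_0$ messages. The closest model to ours is that of Pase et al. [7], where a remote decision maker sends actions to many agents. They find the per-round rate needed for sublinear regret in a common stochastic problem. Distributed experts [8], [9] concern a single problem whose losses are spread over several sites. The recent work [10] limits subscriptions to experts and studies privacy, rather than the traffic from a learner to its agents.

We show that the cost $KS_0$ can be reduced to $\sqrt KS_0$, plus a term that is polylogarithmic per cell. Two ideas are used. First, a learner can profit from its own oscillations and spend the profit on lowering its learning rate. Its total *squared* movement, over all dyadic time scales, is then polylogarithmic on every reward sequence. Second, the SBSs can perturb their caches using the shared seed, while the MBS steers all the perturbations with a single message. The cost of steering is governed by squared movement.

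Several ingredients are borrowed. The base update is a form of Prod [11]. Profiting from trends appears in [12], [13], corrected exponential weights in [14], and restarts paid for by negative regret in [15]. The dyadic tree is that of [16], [17], our thinning step adapts the Shrinking Dartboard [5], and communication by rejection sampling is from [18]. The lower bound uses the blocked rewards of [5], [6] and the segments of [19]. Exploration follows [20].

Our contributions are the following. (i) We give a learner with the optimal order of regret and polylogarithmic squared movement. (ii) We turn it into a broadcast protocol, B-Prod. (iii) We prove lower bounds for all protocols that match in $K,n,T,r$ and $S$, up to factors polylogarithmic in $T$, in the range given in Theorem 1. (iv) We extend the $\sqrt K$ law to hit-only feedback for a fixed library size and unrestricted refreshes.

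Section II defines the problem. Section III gives the protocol and the theorems. Section IV compares it with reference schemes, and Section V concludes. All proofs are in the Appendix.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

One MBS serves $K$ SBSs. Each SBS has $n\ge2$ policies, for example the $n=\binom Nc$ ways to cache $c$ out of $N$ files. Policy $a$ earns $x_{k,t}(a)\in[0,1]$ in cell $k$ and slot $t$. The reward table $x$ is arbitrary but fixed in advance. All stations share a random seed that is independent of $x$.

Each slot $t=1,\dots,T$ has three steps. (i) The MBS broadcasts a binary string $M_t$, possibly empty. (ii) SBS $k$ plays a policy $a_{k,t}$ determined by the seed and $M_1,\dots,M_t$. (iii) The MBS observes the vectors $x_{k,t}$. Step (ii) expresses the assumption of [1] that an SBS cannot learn by itself.

The *regret* of cell $k$ is

$$\mathcal R_k=\max_a\sum_{t=1}^T x_{k,t}(a)-\mathbb E\sum_{t=1}^T x_{k,t}(a_{k,t}).$$

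A *refresh* of cell $k$ is a slot with $a_{k,t}\ne a_{k,t-1}$. The *load* is $\mathbb E\sum_t|M_t|$. Consider the protocols under which, for every table, every cell has regret at most $r$ and at most $S$ expected refreshes. We allow $S=\infty$. Let $B^*$ be the infimum of their worst-case loads.

**Remark 1.** The load counts control bits over the whole horizon. It does not bound the peak rate, and it excludes file contents, whose cost is represented by $S$. If the cells share one library, a broadcast of that library supplies all the refreshes of a slot. In that case the control bits are the only downlink traffic that has to grow with $K$.

## III. BROADCAST CACHING ALGORITHM

We first describe how B-Prod learns and how it delivers its decisions, and then state its performance. Assume $T\ge4\ln n$, and set

$$L=\lfloor\log_2T\rfloor+1,\qquad \eta_0=\sqrt{\ln n/T},\qquad \delta=\frac1{2L},\qquad \beta=1-\delta .$$

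We compare positive probability vectors by

$$\Delta(h,h')=\sum_a\frac{(h(a)-h'(a))^2}{h(a)+h'(a)}.$$

The derivative of $(y-z)^2/(y+z)$ in $y$ is $g(y,z)=1-4z^2/(y+z)^2\in(-3,1)$.

**Learning.** For each cell, the MBS divides time into *runs*. The first run has rate $\eta=\eta_0$, and each later run halves the rate. Let $u$ count the completed slots of the current run. The weights $h_0$ are uniform, and a reward vector $x$ updates them by

$$h_{u+1}(a)=h_u(a)\bigl(1+\eta(x(a)-\langle h_u,x\rangle)\bigr).\tag{1}$$

Let $u_j=2^j\lfloor u/2^j\rfloor$. The distribution $p_u$ to be played favors the policies whose weights have recently risen:

$$\psi_u(a)=\frac1{8L}\sum_{j=0}^{L-1}g\bigl(h_u(a),h_{u_j}(a)\bigr),\qquad p_u(a)=h_u(a)\bigl(1+\psi_u(a)-\langle h_u,\psi_u\rangle\bigr).\tag{2}$$

Since $\psi_u(a)\in(-3/8,1/8)$, this is a probability vector with $h_u/2\le p_u\le3h_u/2$.

For each $j<L$, cut $[0,u]$ at the multiples of $2^j$. Let $V(u)$ be the sum of $\Delta(h_{v'},h_v)$ over all $j$ and all resulting pieces $[v,v']$. The run ends as soon as $V(u)\ge72L\ln n$.

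**Delivery.** For $u\ge1$, let $2^{i(u)}$ be the largest power of two dividing $u$. We call $i(u)$ the *level* of $u$ and $\pi(u)=u-2^{i(u)}$ its *parent*. This defines a tree with root $0$ and depth at most $L$.

A parameter $q\in(0,1]$ controls the refreshes. Put $q_i=\min\{1,2^iq\}$. The seed supplies independent uniform variables $U_t\in[0,1]$, common to all cells. A node $u$ reached in slot $t$ is *active* if $U_t\le q_{i(u)}$. Define $\tilde p_0=p_0$ and

$$\tilde p_u=\tilde p_{\pi(u)}+\frac{\mathbf 1\{u\text{ active}\}}{q_{i(u)}}\,(p_u-p_{\pi(u)}).\tag{3}$$

For $q=1$ we simply have $\tilde p_u=p_u$.

The SBS maintains multisets $X_u$ of policy names, called *pools*. The pool $X_0$ is drawn from the seed, with independent Poisson counts of mean $2L/n$. If $u$ is inactive, then $X_u=X_{\pi(u)}$. If $u$ is active, each copy of $a$ in $X_{\pi(u)}$ is kept with probability $\rho(a)$, and a Poisson number of copies with mean $\mu(a)$ is added, all independently. Here

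$$\rho(a)=\min\Bigl\{1,\frac{\beta\tilde p_u(a)}{\tilde p_{\pi(u)}(a)}\Bigr\},\qquad \mu(a)=2L\beta^{s(\pi(u))}\bigl(\beta\tilde p_u(a)-\tilde p_{\pi(u)}(a)\bigr)_+,\tag{4}$$

and $s(v)$ counts the active nodes on the path from the root to $v$, with $s(0)=0$.

An *instruction* for a cell either starts a new run or lists the kept and added copies. A restart may carry a $b$-bit tag, with $b=0$ except in Theorem 2. The SBS does not know the desired law of its instruction, but it knows the following *reference law*:

- With probability $1/T$, restart with a uniform tag.
- Otherwise, at an active node, keep each copy with probability $\beta$ and add a Poisson number of copies of each policy, with mean $1/(nT)$.
- Otherwise, copy the parent's pool.

Let $P_t$ and $Q_t$ be the products over all cells of the desired and the reference laws.

---
**Algorithm 1** B-Prod

1. Start a run in every cell. No message is needed in slot 1.
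2. In each later slot, the MBS updates (1)–(4) and determines $P_t$.
3. The seed specifies independent candidates $Z_0,Z_1,\dots\sim Q_t$.
4. The MBS selects an index $i$ so that $Z_i\sim P_t$, as in Lemma 2. It is silent if $i=0$ and broadcasts $i$ otherwise.
5. Each SBS executes its own coordinate of $Z_i$.
6. If its run has just started or its pool has changed, the SBS draws a uniform member of the pool, using policy 1 if the pool is empty. Otherwise it keeps its policy.
---

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $n\ge2$, $C\sqrt{T\ln n}\le r\le T/C$ and $S_0=T\ln n/r$. If $S\ge CS_0\ln^2T$, then*

$$\frac{\Lambda}{C\ln T}\le B^*\le C\Lambda\ln^5T,\qquad\text{where}\quad\Lambda=K\ln^2n+\sqrt K\,S_0+\frac{KS_0^2}{S}.$$

*The upper bound is attained by B-Prod applied to blocks of slots. If $S<S_0/C$, no protocol meets both requirements.*

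The three terms have separate causes. The first is the cost of naming good policies. The second is the cost of following the rewards, and it is shared because one message can be weakly correlated with all $K$ cells. The third shows that saving bits forces additional refreshes.

Next we restrict the feedback, as in [1]. A policy is now a set of $c$ out of $N$ files. Its reward is the average, over those files, of normalized demands $w_{k,t}(j)\in[0,1]$ fixed in advance. The MBS observes only the reward of the cache that was played.

**Theorem 2.** *Fix $1\le c<N$ and let $S=\infty$. There is a constant $C_N$ such that, for all $K\ge1$, $T\ge2$ and $C_N\sqrt T\ln T\le r\le T/C_N$, the optimal load under this feedback lies between*

$$\frac{K+\sqrt K\,T/r}{C_N\ln T}\qquad\text{and}\qquad C_N\bigl(K+\sqrt K\,T/r\bigr)\ln^7T .$$

These theorems do not bound computation. The MBS stores $n$-dimensional vectors, and its search for an index can take time exponential in the length of the message.

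## IV. COMPARISON WITH REFERENCE SCHEMES

Our comparison is analytical. The table takes $n$ fixed, full observation and regret of order $\sqrt T$, and it omits logarithmic factors.

| Scheme | Load | Refreshes per cell |
|---|---|---|
| Announce all policies in every slot | $KT$ | at most $T$ |
| Announce the changes of lazy learners [4]–[6] | $K\sqrt T$ | $\sqrt T$ |
| B-Prod, for $1\le\gamma\le\sqrt{\min\{K,T\}}$ | $K\sqrt T/\gamma$ | $\gamma\sqrt T$ |

The gain requires messages that are shared between cells. If each SBS reads only its own message stream, the lower bound of Appendix D applies to each stream with $K=1$. The total load is then $\Omega(KS_0/\ln T)$.

The difference is largest when $K\ge T$. Separate streams need $\Omega(\sqrt T/\ln T)$ bits per cell, whereas B-Prod with unrestricted refreshes needs $O(\ln^5T)$.

## V. CONCLUSIONS

We characterized, up to factors polylogarithmic in the horizon, the trade-off among regret, refreshes and control bits when one station learns for many cells whose rewards are fixed in advance. Serving unrelated cells together can be exponentially cheaper per cell than serving one alone. The exact logarithmic factors, the best dependence on $N$ under hit-only feedback, and requests that react to the caches are not settled here.

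## APPENDIX

### A. The learner

**Lemma 1.** *For every reward sequence of one cell:*

*(a) on every prefix, the distributions $p$ have regret at most $3\sqrt{T\ln n}$;*

*(b) there are at most $L$ runs;*

*(c) the sum of $\Delta(p_u,p_{\pi(u)})$ over all runs and all played $u\ge1$ is $O(L^2\ln n)$.*

*Proof.* (a) Fix a run and a policy $a$, and note that $\eta\le1/2$. Apply $\ln(1+y)\ge y-y^2$ to (1) and use $h_u(a)\le1$. After $u$ slots this gives

$$\sum\bigl(x(a)-\langle h,x\rangle\bigr)\le\frac{\ln n}\eta+\eta u.\tag{5}$$

By (1) and (2), $\langle\psi_u,h_{u+1}-h_u\rangle=\eta\langle p_u-h_u,x\rangle$. Also $\partial_yg=8z^2/(y+z)^3\le2/y$, and $|h_{u+1}-h_u|\le\eta h_u\le h_u/2$. Taylor's formula therefore yields

$$V(u+1)-V(u)=\sum_j\bigl[\Delta(h_{u+1},h_{u_j})-\Delta(h_u,h_{u_j})\bigr]\le8L\eta\langle p_u-h_u,x\rangle+2L\eta^2 .$$

Sum this inequality and combine it with (5) and $\eta u\le\ln n/\eta$. The regret of $p$ within the run is at most

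$$\frac1\eta\Bigl(3\ln n-\frac{V(u)}{8L}\Bigr).$$

A completed run of rate $\eta$ thus has regret at most $-6\ln n/\eta$, while the following run has regret at most $6\ln n/\eta$. The total is at most $3\ln n/\eta_0$ during the first run and at most $0$ afterwards.

(b) We have $\Delta(h,h')\le\|h-h'\|_1$ and $\|h_{u+1}-h_u\|_1\le\eta$, so $V(u)\le L\eta T$. The $L$-th run has $\eta<1/T$ and never ends.

(c) Write $h,\psi,p$ for the values at $u$, and use primes for those at $\pi(u)$. The terms $j\le i(u)$ of (2) vanish at both nodes. The terms $j>i(u)$ have the same second argument at both nodes. Moreover,

$$|g(y,z)-g(y',z)|\le\frac{8z|y-y'|}{(y+z)(y'+z)}\le\frac{8|y-y'|}{y+y'}.$$

Hence $|\psi-\psi'|\le|h-h'|/(h+h')$ in each coordinate, and $|\langle h,\psi\rangle-\langle h',\psi'\rangle|\le2\|h-h'\|_1$. It follows that

$$|p(a)-p'(a)|\le\tfrac52|h(a)-h'(a)|+2h'(a)\|h-h'\|_1.\tag{6}$$

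Since $p+p'\ge(h+h')/2$ and $\|h-h'\|_1^2\le2\Delta(h,h')$, we obtain $\Delta(p,p')\le57\Delta(h,h')$.

The intervals $[\pi(u),u]$ are distinct pieces in the definition of $V$, and $V<72L\ln n$ at the last played node of a run. Each run thus contributes $O(L\ln n)$, and (b) completes the proof. ∎

### B. The delivery

**Lemma 2.** *Let $P,Q$ be laws on a countable set, with relative entropy $D=D(P\|Q)<\infty$ in nats and total variation distance $\tau$. From independent $Z_0,Z_1,\dots\sim Q$, one can select $Z_i\sim P$ with expected message length at most $3D+6\tau+\tau\log_2(1/\tau)$, where $i=0$ is sent as the empty message.*

*Proof.* Accept $Z_0$ with probability $\min\{1,P/Q\}$. With the remaining probability $\tau$, we need a sample from $(P-Q)_+/\tau$.

For $j\ge1$, let $A_j=\{2^{j-1}<P/Q\le2^j\}$ and $\tau_j=(P-Q)(A_j)$. Choose $j$ with probability $\tau_j/\tau$. Scan $Z_1,Z_2,\dots$, accepting with probability $\mathbf 1_{A_j}(P-Q)/(2^jQ)$. This gives the required law.

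The accepted index has mean $2^j/\tau_j$. Writing it in binary costs at most $\sum_j\tau_j(1+j+\log_2(1/\tau_j))$ in expectation. Gibbs' inequality with weights $2^{-j}$ gives

$$\sum_j\tau_j\log_2(1/\tau_j)\le\tau\log_2(1/\tau)+\sum_jj\tau_j.$$

Finally, $\sum_j(j-1)\tau_j\le\sum_{P>Q}P\log_2(P/Q)\le(D+\tau)/\ln2$, because $\sum_{P<Q}P\ln(Q/P)\le\tau$. Adding these bounds proves the claim. ∎

**Lemma 3.** *Fix the rewards, runs and tags of all cells, where runs may be cut short and have rates at most $\eta_0$. Let $J$ be the total number of runs. Let $\Gamma$ be the sum of $\Delta(p_u,p_{\pi(u)})$ over all cells, runs and played $u\ge1$. If $q=1$ or $q\ge144L\eta_0$, then:*

*(a) each played policy has a law within total variation $1/T$ of the corresponding $p_u$;*

*(b) the expected number of refreshes of a cell is at most $2LqT$ plus its number of runs;*

*(c) the load is $O\bigl((L+b)J+L^2\Gamma\ln(nT)+L^2\Gamma/q+L^{5/2}\sqrt{T\Gamma}\bigr)$.*

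*Proof.* We first check that (3) defines positive probability vectors. Levels decrease along every path from the root. So if $q_{i(u)}=1$, then $\tilde p=p$ at both $u$ and $\pi(u)$.

Otherwise, let $v$ be the last ancestor of $u$ that is the root or has $q_{i(v)}=1$. Then $u-v<2/q$, so all weights between times $v$ and $u$ lie in $[h_v/2,2h_v]$. By (6), an edge of level $i$ on the path from $v$ to $u$ changes $p$ by at most $9\eta2^ih_v$ in each coordinate. Consequently,

$$|\tilde p_u-p_u|\le9L\eta h_v/q\le h_v/16\le p_u/4.$$

Thus $\tilde p_u\ge p_u/2$ at every node. The entries of $\tilde p_u$ sum to one, $\mathbb E\tilde p_u=p_u$, and

$$\Delta(\tilde p_u,\tilde p_{\pi(u)})\le2\,\mathbf 1\{u\text{ active}\}\,\Delta(p_u,p_{\pi(u)})/q_{i(u)}^2.\tag{7}$$

When $q_{i(u)}<1$, we also have $\tilde p_{\pi(u)}\ge h_v/8$. Hence $\tilde p_u/\tilde p_{\pi(u)}\le1+72\eta/q\le1+\delta$, and so $\mu=0$ at such nodes.

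(a) Condition on $U=(U_t)$. By (4), Poisson thinning and induction, $X_u$ has independent Poisson counts with means $2L\beta^{s(u)}\tilde p_u(a)$. Since $\beta^L\ge1/2$, the pool is empty with probability at most $e^{-L}\le1/T$. Given that it is nonempty, a uniform member has law $\tilde p_u$. Now average over $U$.

(b) A cell has at most $T/2^i$ nodes of level $i$, so it has at most $LqT$ active nodes in expectation. The pools at $u-1$ and $u$ can differ only if the subtree of some active node contains exactly one of these two times. The subtree of $v$ is the interval $[v,v+2^{i(v)})$, so each active node accounts for at most two changes.

(c) In slot $t$, let $J_t$ be the number of restarts. Let $\Gamma_{t,i}$ be the contribution of level-$i$ nodes to $\Gamma$, and let $\Gamma_t=\sum_i\Gamma_{t,i}$. At an active node, put $w=\tilde p_u(a)/\tilde p_{\pi(u)}(a)$.

*Kept copies.* We have $|\rho(a)-\beta|\le\beta\min\{|w-1|,1\}$. The relative entropy of one keep decision is therefore at most

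$$\frac{(\rho(a)-\beta)^2}{\beta\delta}\le\frac3\delta\cdot\frac{(w-1)^2}{w+1}.$$

Let $D'_t$ be the total relative entropy of the keep decisions in slot $t$. The Poisson means and (7) give

$$\mathbb E[D'_t\mid U]\le24L^2\sum_i\mathbf 1\{U_t\le q_i\}\,\Gamma_{t,i}/q_i^2.$$

It follows that $\mathbb ED'_t\le24L^2\Gamma_t/q$. By Jensen's inequality and subadditivity of the square root,

$$\mathbb E\sqrt{D'_t}\le5L\sum_i\sqrt{\Gamma_{t,i}}\le5L^{3/2}\sqrt{\Gamma_t}.$$

*Added copies.* If $\beta w>1$, then $(w-1)/(w+1)\ge\delta/2$. So $(\beta w-1)_+\le4L(w-1)^2/(w+1)$. Additions occur only where $\tilde p=p$ at both ends of the edge, so their total mean in slot $t$ satisfies $\alpha_t\le8L^2\Gamma_t$. In one cell, their relative entropy is

$$\sum_a\Bigl[\mu(a)\ln(\mu(a)nT)-\mu(a)+\frac1{nT}\Bigr]\le\ln(2LnT)\sum_a\mu(a)+\frac1T.$$

*Total.* Relative entropy adds over products. For total variation, we use Pinsker's inequality on the keep decisions and a union bound on the rest. Thus $P_t$ and $Q_t$ satisfy

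$$D_t\le J_t(\ln T+b)+\frac{3K}T+D'_t+\alpha_t\ln(2LnT),\qquad\tau_t\le J_t+\frac{2K}T+\alpha_t+\sqrt{D'_t}.$$

Apply Lemma 2 with $\tau\log_2(1/\tau)\le L\tau+1/T$. Summing over $t$, and using $J\ge K$ and $\sum_t\sqrt{\Gamma_t}\le\sqrt{T\Gamma}$, gives (c). ∎

### C. Upper bound in Theorem 1

Group the slots into $T'=\lceil T/\ell\rceil$ blocks of length at most $\ell=\lfloor r^2/(32T\ln n)\rfloor$. For large $C$, we have $\ell\ge1$, $4\ln n\le T'\le2T/\ell$ and $T'\ln n\le128S_0^2$.

Run B-Prod with horizon $T'$ on the block sums divided by $\ell$, and take $q=\min\{1,S/(4LT')\}$. The assumption on $S$ ensures the condition on $q$ in Lemma 3.

By Lemmas 1 and 3, the regret is at most $\ell(3\sqrt{T'\ln n}+1)\le\sqrt{32\ell T\ln n}\le r$. The expected number of refreshes is at most $L+S/2\le S$. Finally, $J\le KL$, $\Gamma=O(KL^2\ln n)$ and $1/q\le1+4LT'/S$. Lemma 3(c) then gives load $O(L^5\Lambda)$. ∎

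### D. Lower bound in Theorem 1

A *transcript* $z$ lists the messages in a given window of at most $T$ slots. Its total length is $|z|$, and $\emptyset$ denotes silence throughout. Put $\lambda=\ln(4T^2)$.

**Lemma 4.** *Suppose that uniformly bounded random variables $Y_z$ satisfy $\mathbb Ee^{Y_\emptyset}\le1$ and $\mathbb Ee^{Y_z}\le2$ for all $z$. Then every random transcript $Z$ satisfies $\mathbb EY_Z\le\lambda\mathbb E|Z|+2/T$.*

*Proof.* At most $(2T)^j$ transcripts have length $j$, since it suffices to give the value and the slot of each bit. By Jensen's inequality,

$$\mathbb E(Y_Z-\lambda|Z|)\le\ln\sum_ze^{-\lambda|z|}\,\mathbb Ee^{Y_z}\le\ln(1+2/T).\qquad∎$$

Fix a protocol that meets both requirements with worst-case load $B$, and let $d=\lfloor\log_2n\rfloor\ge(\ln n)/2$. The range of $r$ implies $T\ge C^4\ln n$. We use two random tables, each independent across cells. Leftover slots have zero rewards.

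*The first term.* Suppose $d\ge10$. In each cell, start from a set $A_0$ of $2^d$ policies, and let $A_i$ be a uniformly random half of $A_{i-1}$. Use $d$ segments of $\lfloor T/d\rfloor$ slots. In segment $i$, the policies in $A_i$ earn 1 and all others earn 0.

Let $a_i$ be the policy played in an independent uniform slot of segment $i$. The policy in $A_d$ earns 1 in every segment, so $\sum_i\Pr(a_i\notin A_i)\le2dr/T\le d/100$. For $1\le i<d$, let $E_i=\{a_i\in A_i\setminus A_{i+1}\}$, and put $F=\frac{\ln2}2\sum_ii\,\mathbf 1_{E_i}$. The next halving is unknown during segment $i$, so $\Pr(E_i)=\Pr(a_i\in A_i)/2$. Hence

$$\mathbb EF\ge\frac{\ln2}4\Bigl(\frac{d(d-1)}2-\frac{d^2}{100}\Bigr)\ge3+\frac{d^2}{25}.$$

Now let the $a_i$ be fixed instead. The sets $A_i\setminus A_{i+1}$ are disjoint parts of a uniformly random partition. For every index set $I$, this gives

$$\Pr\Bigl(\bigcap_{i\in I}E_i\Bigr)\le\prod_{i\in I}\frac{2^{d-i-1}}{2^d-d}\le\prod_{i\in I}2^{-i}.$$

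Expanding $e^F$ as a product, we get $\mathbb Ee^F\le\prod_i(1+2^{-i/2})\le e^\kappa$ with $\kappa=3$.

If $d<10$, use two policies, one segment and $F=\mathbf 1\{a_1\in A_1\}$. The protocol has $\mathbb EF\ge0.99$, while a fixed $a_1$ has $\mathbb Ee^F\le e^\kappa$ with $\kappa=\ln\frac{1+e}2$. In both cases, the protocol satisfies $\mathbb EF-\kappa\ge d^2/300$.

Condition on the seed and the sampled slots. Apply Lemma 4 to $Y_z=\sum_k(F_k-\kappa)$, where the policies are decoded from $z$. This gives $\lambda B+2/T\ge Kd^2/300$, and hence

$$\lambda B\ge Kd^2/600.\tag{8}$$

*The other two terms.* Label the policies by vectors in $\{\pm1\}^d$, using every label. Let $m=\lfloor(T/(16r))^2\rfloor$ and $\ell=\lfloor T/(dm)\rfloor$, both of which are positive. Use $d$ segments, each consisting of $m$ epochs of length $\ell$.

For each epoch, draw a fresh uniform $\xi\in\{\pm1\}^K$. In segment $i$, a policy with label $\sigma$ earns $(1+\xi_k\sigma_i)/2$ in cell $k$. A sum of $m$ random signs has expected absolute value at least $\sqrt{m/3}$. So the best policy of a cell exceeds the baseline $dm\ell/2$ by at least $d\ell\sqrt m/4\ge2r$ in expectation.

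Within an epoch, let $v_k$ be the time average of the sign $\sigma_i$ played in cell $k$. Put $W=\sum_{\text{epochs}}\mathbb E\langle\xi,v\rangle$. The regret guarantee requires $\ell W/2\ge Kr$, so

$$W\ge2Kr/\ell\ge KS_0/512.\tag{9}$$

Condition on the seed and on everything before the epoch. Then $v=v(Z)$ is a function of the transcript of the epoch, and $\xi$ is still uniform. We apply Lemma 4 twice, using $\mathbb Ee^{\langle\xi,y\rangle}\le e^{\|y\|_2^2/2}$.

First take $Y_z=\langle\xi,v(z)-v(\emptyset)\rangle/(2\sqrt K)$, and note that $\mathbb E\langle\xi,v(\emptyset)\rangle=0$. Summing over the epochs gives

$$\lambda B+2\ge\frac W{2\sqrt K}.\tag{10}$$

Next let $y(z)$ be $v(z)$ minus the vector of signs played in the first slot of the epoch. The signs actually played in that slot are independent of $\xi$, so $W=\sum_{\text{epochs}}\mathbb E\langle\xi,y(Z)\rangle$. Also $|y_k|\le2$, and $y_k=0$ unless cell $k$ refreshes within the epoch. In particular $W\le2KS$, which together with (9) proves the last assertion of the theorem.

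For finite $S$, take $Y_z=\epsilon\langle\xi,y(z)\rangle-\epsilon^2\|y(z)\|_2^2/2$. Summing over the epochs gives $\epsilon W\le\lambda B+2+2\epsilon^2KS$. With $\epsilon=W/(4KS)$,

$$\lambda B+2\ge\frac{W^2}{8KS}.\tag{11}$$

By (8), $\lambda B+2=O(\lambda B)$. Hence (8)–(11) give $B=\Omega(\Lambda/\ln T)$. ∎

### E. Proof of Theorem 2

*Lower bound.* Given a two-policy table $x$, set $w(j)=1$ for $j<c$, $w(c)=x(1)$, $w(c+1)=x(2)$, and $w(j)=0$ otherwise. Map a cache to policy $a=2$ if it holds file $c+1$ but not file $c$, and to $a=1$ otherwise. Its total demand is at most $c-1+x(a)$. Caching regret $r$ therefore gives two-policy regret at most $cr$, and Theorem 1 applies.

*Upper bound.* Let $d=N-1$, and identify $\mathcal P=\{y\in[0,1]^N:\sum_jy_j=c\}$ with a convex body in $\mathbb R^d$. Its vertices are the caches, so any point can be played as a random cache with that mean, using the seed. The expected reward is an affine function $f_t:\mathcal P\to[0,1]$.

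Let $\phi(y)=-\sum_j\ln(y_j(1-y_j))$ and $A(z)=\nabla^2\phi(z)^{-1/2}$. We use two facts about this self-concordant barrier [20]. First, $z+A(z)v\in\mathcal P$ for every interior $z$ and $\|v\|_2\le1$. Second, suppose that $z_j$ maximizes $\epsilon\langle G_1+\dots+G_{j-1},z\rangle-\phi(z)$ and that $\epsilon\|A(z_j)G_j\|_2\le1/4$ for all $j$. Then every interior $y$ satisfies

$$\sum_j\langle G_j,y-z_j\rangle\le\frac{\phi(y)-\phi(z_1)}\epsilon+2\epsilon\sum_j\|A(z_j)G_j\|_2^2.\tag{12}$$

Take $y=(1-1/T)y^*+z_1/T$, where $y^*$ is the best cache. This loses at most 1 in total reward, and $\phi(y)-\phi(z_1)\le2N\ln T$.

Each cell works in *phases*. A phase has a center $z$, the matrix $A=A(z)$, and $2d$ virtual policies $z+\sigma Ae_i$ with $\sigma=\pm1$. In each slot, a fair coin from the seed chooses between two actions.

- *Probe.* The SBS plays a uniform virtual policy $(\sigma,i)$. The MBS rounds the reward without bias to $\chi\in\{0,1\}$ and sets $Y_t=\sigma\chi e_i$.
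- *Follow.* The SBS plays the virtual policy delivered by B-Prod with $q=1$, and $Y_t=0$.

The learner starts afresh in each phase. In every slot it receives the virtual rewards $(1+\sigma Y_t(i))/2$. Phase $j$ ends when its sum $\bar Y_j=\sum_tY_t$ reaches $\|\bar Y_j\|_\infty=\theta$. The next center is computed as in (12), with $G_j=2dA^{-1}\bar Y_j$ and $\epsilon=1/(32d^2\theta)$.

Initially $\theta=\theta_0=\lceil12\sqrt{T\ln(2d)}\rceil$. Let $H=\lceil64Nd\ln T\rceil+1$. After an *era* of $12H$ phases, we double $\theta$ and restart the centers from $z_1$. The restart that opens a new phase carries the previous $\bar Y_j$ as its tag, and other restarts carry the zero vector. The SBS can therefore compute every center, and $b=O(dL)$.

All phases, centers and learner distributions depend only on the earlier coins and probes. They are independent of the randomness used for delivery, so Lemma 3 applies conditionally on all coins and probes.

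Let $v_t$ be the mean of $\sigma e_i$ under the learner's distribution. Given the earlier coins and probes, $\mathbb EY_t=A\nabla f_t/(2d)$, and the expected reward is at least $f_t(z)+\frac12\langle\nabla f_t,Av_t\rangle-1/T$. Hence the regret is at most

$$2+\mathbb E\Bigl[\sum_j\langle G_j,y-z_j\rangle-d\sum_t\langle Y_t,v_t\rangle\Bigr],\tag{13}$$

where $j$ ranges over all phases, including an unfinished one.

By Lemma 1(a), each phase has $\sum_t\langle Y_t,v_t\rangle\ge\|\bar Y_j\|_\infty-\theta/2$. Also $\|AG_j\|_2\le2d^{3/2}\theta$. So (12) applies, and its last term is at most $d\theta/4$ per phase. An era with $I$ completed phases and at most one unfinished phase contributes to the bracket in (13) at most

$$64Nd^2\theta\ln T+\frac{(I+1)d\theta}4-\frac{(I-1)d\theta}2\le d\theta\Bigl(H-\frac I4\Bigr).$$

A completed era contributes at most $-2Hd\theta$, and the following era contributes at most $2Hd\theta$. The regret is therefore at most $2+Hd\theta_0\le C'_N\sqrt T\ln T$, for a constant $C'_N$.

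No phase can end once $\theta>T$, so there are at most $L+1$ eras and $O_N(L^2)$ phases per cell. Lemma 1 gives $J=O_N(KL^3)$ and $\Gamma=O_N(KL^4)$. By Lemma 3, the load is $O_N(KL^7+L^{9/2}\sqrt{KT})$.

Finally, apply this protocol to blocks of length $\ell=\lfloor r^2/(2(C'_N)^2T\ln^2T)\rfloor$, holding the cache fixed within each block. For large $C_N$, we have $\ell\ge1$, and the number of blocks is at least $4\ln(2d)$ and at most $2T/\ell=O_N(T^2\ln^2T/r^2)$. The regret is at most $C'_N\sqrt{2\ell T}\ln T\le r$, and the load is as stated. ∎
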